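\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\B{\mathcal{B}}
\def\ep{\epsilon_p}
\def\eg{\epsilon_g}
\def\fpriv{f_{\mathrm{priv}}}

\title{The Price of Privacy for Linear Prediction\\ with an Arbitrary Strongly Convex Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularizer that is strongly convex in any norm lets empirical risk minimization (ERM) learn a linear predictor from a number of samples that does not depend on the dimension $d$. Under differential privacy, the best bounds known at this level of generality grow like $d$ for pure privacy and like $\sqrt d$ for approximate privacy. We show that the correct orders are $\sqrt d$ and $d^{1/4}$. Both upper bounds come from one algorithm, \emph{envelope perturbation}, which samples from the Gibbs distribution of the Moreau envelope of the ERM objective. For convex losses it needs polynomially many calls to a non-private solver. We then construct a strongly convex regularizer for which neither exponent can be improved, even by an inefficient algorithm that outputs a nonlinear classifier. For approximate privacy the bounds match up to logarithmic factors in the dimension, the accuracy, the privacy level and the size of the reference predictor. For pure privacy they match in the same sense for margin classification with constant error.
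\end{abstract}

\section{Introduction}

Linear classifiers trained on personal records are usually obtained by regularized ERM, and the regularizer is where knowledge of the problem enters. Euclidean, entropic, group and matrix regularizers each suit a different kind of data. Without privacy, one theorem covers all of them. Suppose that the regularizer $N$ is $1$-strongly convex in some norm and that the data lie in the dual unit ball. Then $O(R^2/\eg^2)$ samples suffice to come within $\eg$ of the loss of any predictor $f_0$ with $N(f_0)\le R^2/2$, in every dimension \cite{KST}.

Chaudhuri, Monteleoni and Sarwate \cite{CMS} showed that strong convexity also yields differential privacy. They worked in the Euclidean norm and gave two algorithms, output perturbation and objective perturbation, whose sample bounds are linear in $d$. They asked for better upper and lower bounds on the sample requirement of private linear classification, and for efficient algorithms with better statistical performance. Later work largely settled the Euclidean and $\ell_1$ cases, by arguments particular to those norms. It left open what strong convexity itself guarantees once privacy is required.

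In this paper we answer that question. The bounds of order $d$ and $\sqrt d$ that are known for general convex optimization pay for every coordinate of the output. A predictor, however, only has to be accurate along the directions of test points, and it can absorb a noise vector far longer than itself. We add so much noise that the set of reference predictors looks only about $\sqrt d$-dimensional. Table~\ref{tab} gives the resulting bounds. Our contributions are the following.

\begin{itemize}
\item We introduce envelope perturbation and prove that it satisfies pure and concentrated differential privacy. Neither the loss nor the regularizer has to be differentiable.
\item We bound its sample requirement for every norm and every strongly convex regularizer. The exponent of $d$ is half of the best previous one in both privacy models.
\item We prove lower bounds with the same exponents for all private algorithms. The main tool is a martingale inequality for Gaussian matrices (Lemma~\ref{lem:mart}), which shows that a smooth random code admits a strongly convex regularizer of polylogarithmic size.
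\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
 & Previous upper bound & Upper bound & Lower bound\\ \hline
$(\ep,\delta)$-privacy, excess loss $\eg$ & $r\,d^{1/2}$ \cite{GLLST} & $r^{3/2}d^{1/4}$ & $r^{3/2}d^{1/4}$\\
$\ep$-privacy, excess loss $\eg$ & $r\,d$ \cite{MT,BST} & $r^{2}d^{1/2}$ & $r\,d^{1/2}$\\
$\ep$-privacy, unit margin, constant error & $d$ \cite{MT} & $R\,d^{1/2}$ & $R\,d^{1/2}$
\end{tabular}
\caption{Sample requirement times $\ep$, in the worst case over regularizers and without logarithmic factors. Here $r=R/\eg\le\sqrt d$. The algorithm for the last row is not efficient.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest result is that of Gopi, Lee, Liu, Shen and Tian \cite{GLLST}, which extends \cite{GLL} to general norms. Their regularized exponential mechanism has excess loss of order $R/\sqrt n+R\sqrt{d\log(1/\delta)}/(n\ep)$ for all convex Lipschitz losses. For general convex problems the factor $\sqrt d$, and the factor $d$ under pure privacy, are necessary \cite{BST}. Talwar, Thakurta and Zhang \cite{TTZ} replace $\sqrt d$ by a Gaussian width, which can itself be of order $\sqrt d$. Our sample bound for approximate privacy scales with the square root of a Gaussian width. This is possible because the losses are those of linear predictions and, as in \cite{CMS}, the output is unconstrained.

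For linear prediction, bounds with no dependence or logarithmic dependence on $d$ are known in the Euclidean norm \cite{JT,SSTT,ABGMU} and in the $\ell_1$ norm \cite{JT,BGM}. In those geometries they are better than our general bounds. A strongly convex regularizer is essentially equivalent to online learnability \cite{SST}, and online and private learnability were recently separated for partial concept classes \cite{Sep}. Our concern is the exact growth with the ambient dimension.

Several ingredients are borrowed. The algorithm is an exponential mechanism \cite{MT}. Scoring an output by the best nearby point appears in \cite{AD}, and Moreau envelopes of individual losses are used for smoothing in \cite{BFTT,BGM}. The utility proof uses the Wills functional \cite{Vitale}, whose role in universal coding is developed in \cite{Mourtada}. Our use of the Pr\'ekopa--Leindler inequality follows \cite{BL}. The lower bound draws on the link between privacy and one-way communication \cite{FX}, on fingerprinting and score attacks \cite{BUV,CWZ}, on online row sampling \cite{CMP}, and on the construction of regularizers from martingale inequalities \cite{Pisier,SST}.

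\section{Model}

We write $\norm{\cdot}$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Empirical risk minimization}

The data space $\X\subset\R^d$ is a known compact set that spans $\R^d$. Given training data $\D=\{(x_i,y_i)\}_{i=1}^n$, the regularized empirical loss of $f\in\R^d$ is
\[
J(f,\D)=\frac1n\sum_{i=1}^n \ell(f^Tx_i,y_i)+\Lambda N(f).
\]
For generalization bounds the data are i.i.d.\ from a distribution $P$, and $L(f)=\E_P\,\ell(f^Tx,y)$.

\subsection{Assumptions on loss and regularizer}

Let $\norm{f}_\X=\max_{x\in\X}|f^Tx|$.

\begin{definition}
A \emph{regularizer for $\X$} is a lower semicontinuous function $N:\R^d\to[0,\infty]$ with $N(0)=0$ such that, for all $f,f'$ and $\alpha\in(0,1)$,
\[
N(\alpha f+(1-\alpha)f')\le \alpha N(f)+(1-\alpha)N(f')-\tfrac12\alpha(1-\alpha)\norm{f-f'}_\X^2 .
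\]
\end{definition}

The inequality holds whenever $N$ is $1$-strongly convex in a norm whose dual unit ball contains $\X$. The reference predictors form the convex set $\C=\{f:N(f)\le R^2/2\}$. Taking $f'=0$ and $\alpha\to0$ gives $N(f)\ge\norm{f}_\X^2/2$. So $\C$ is compact, and $\norm f_\X\le R$ on $\C$.

The loss $\ell$ is $1$-Lipschitz in its first argument. We assume that it is convex only where we say so. We let $B$ be a bound on $|\ell(f^Tx,y)-\ell(f'^Tx,y)|$ over all $f,f'\in\C$ and all $(x,y)$. One can always take $B=2R$.

An invertible linear map applied to $x$, with the dual map applied to $f$, changes none of these quantities. We choose coordinates in which the smallest ellipsoid containing $\X\cup-\X$ is the unit ball. By John's theorem \cite{Ball}, there are then points $u_j\in\X$ and weights $a_j>0$ with
\begin{equation}\label{eq:john}
\norm x\le1\ \text{ for all }x\in\X,\qquad \sum_j a_ju_ju_j^T=I,\qquad \sum_j a_j=d .
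\end{equation}
This choice does not depend on the data.

\subsection{Privacy model}

Two datasets are neighbors if they differ in one entry.

\begin{definition}
An algorithm $\mathcal A$ is \emph{$(\ep,\delta)$-differentially private} if $\prob(\mathcal A(\D)\in S)\le e^{\ep}\prob(\mathcal A(\D')\in S)+\delta$ for all neighbors $\D,\D'$ and all events $S$. It is \emph{$\ep$-differentially private} if $\delta=0$. It satisfies \emph{$\rho$-concentrated privacy} if the output densities $p,p'$ on neighbors obey $\int p^\lambda p'^{\,1-\lambda}\le e^{\lambda(\lambda-1)\rho}$ for all $\lambda>1$.
\end{definition}

We assume $\ep\le1$ and $\delta\le1/e$. Concentrated privacy implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy \cite{BS}. Hence $\rho=\ep^2/(9\log(1/\delta))$ gives $(\ep,\delta)$-differential privacy.

\section{Privacy-preserving ERM}

\subsection{Envelope perturbation}

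For $K,\sigma>0$, the Moreau envelope of the scaled objective is
\begin{equation}\label{eq:env}
M(h,\D)=\min_{f\in\C}\Big\{K\,J(f,\D)+\frac{\norm{h-f}^2}{2\sigma^2}\Big\},\qquad h\in\R^d .
\end{equation}

\begin{algorithm}[h]
\caption{ERM with envelope perturbation}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} Data $\D$, parameters $K,\sigma>0$ and $\Lambda\ge0$.
\STATE \textbf{Output:} Linear predictor $\fpriv$.
\STATE Draw $\fpriv\in\R^d$ from the density proportional to $\exp(-M(h,\D))$.
\end{algorithmic}
\end{algorithm}

Let $f(h)$ be the minimizer in \eqref{eq:env}, with ties broken lexicographically. It minimizes the ERM objective plus a linear term and a quadratic term, as in objective perturbation. The difference $\fpriv-f(\fpriv)$ will turn out to be subgaussian, and it acts as an output perturbation. The two perturbations are dependent, and $f(\fpriv)$ is never released.

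\subsection{Privacy guarantees}

Fix neighbors $\D_0,\D_1$. Write $M_i=M(\cdot,\D_i)$, $Z_i=\int e^{-M_i}$ and $U(f)=K(J(f,\D_1)-J(f,\D_0))$.

\begin{theorem}\label{thm:pure}
If $K=n\ep/(2B)$, then Algorithm~\ref{alg} is $\ep$-differentially private.
\end{theorem}

\begin{proof}
On $\C$, the values of $U$ lie in an interval of length $2KB/n=\ep$. The values of $M_1-M_0$ lie in the same interval, and so does $\log(Z_0/Z_1)$. The logarithm of the density ratio is the difference of these two quantities.
\end{proof}

The envelope is not strongly convex with the constant $K\Lambda$ of the scaled objective. The next theorem shows that it is nevertheless as private as if it were.

\begin{theorem}\label{thm:cdp}
If $\ell$ is convex and $K=\rho n^2\Lambda/2>0$, then Algorithm~\ref{alg} satisfies $\rho$-concentrated privacy for every $\sigma>0$.
\end{theorem}

\begin{proof}
Let $\lambda>1$ and $s=1/\lambda$. The Pr\'ekopa--Leindler inequality says that if nonnegative functions satisfy $\phi_1(h)^s\phi_2(h')^{1-s}\le\phi_3(sh+(1-s)h')$ for all $h,h'$, then $(\int\phi_1)^s(\int\phi_2)^{1-s}\le\int\phi_3$. We take $\phi_1=e^{-\lambda M_1+(\lambda-1)M_0}$ and $\phi_2=e^{-M_0}$.

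Let $F(f,h)$ be the expression in braces in \eqref{eq:env} for the dataset $\D_1$. Given $h$ and $h'$, let $f$ attain $M_1(h)$, let $f'$ attain $M_0(h')$, and put $t=\norm{f-f'}_\X$. Then
\[
M_1(h)=F(f,h),\qquad M_1(h)-M_0(h)\ge U(f),\qquad M_0(h')=F(f',h')-U(f').
\]
Also $|U(f)-U(f')|\le2Kt/n$. The function $KJ$ is $K\Lambda$-strongly convex in $\norm\cdot_\X$, and $\norm{h-f}^2$ is jointly convex. Therefore
\begin{align*}
-\log\big(\phi_1(h)^s\phi_2(h')^{1-s}\big)
&=sM_1(h)+(1-s)\big(M_1(h)-M_0(h)+M_0(h')\big)\\
&\ge sF(f,h)+(1-s)F(f',h')-(1-s)\,2Kt/n\\
&\ge M_1(sh+(1-s)h')+(1-s)\big(sK\Lambda t^2/2-2Kt/n\big)\\
&\ge M_1(sh+(1-s)h')-(\lambda-1)\rho .
\end{align*}
The last step minimizes over $t$ and uses $\rho=2K/(n^2\Lambda)$. It follows that $(\int\phi_1)^sZ_0^{1-s}\le e^{(\lambda-1)\rho}Z_1$. Raising this to the power $\lambda$ gives $Z_1^{-\lambda}Z_0^{\lambda-1}\int\phi_1\le e^{\lambda(\lambda-1)\rho}$, which is the required inequality.
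\end{proof}

\subsection{Computation}

Suppose that $\ell$ is convex and that the coordinates \eqref{eq:john} are given. Then $M$ is convex, and evaluating it is one non-private convex ERM problem. If $f^*$ minimizes $J$ on $\C$, then
\[
\mathrm{dist}(h,\C)^2\le2\sigma^2\big(M(h,\D)-KJ(f^*,\D)\big)\le\norm{h-f^*}^2 .
\]
By \eqref{eq:john}, $\C$ lies in the ball of radius $R\sqrt d$. A log-concave sampler \cite{LV} therefore reaches total variation error $\zeta$ with $\mathrm{poly}(d,R/\sigma,\log(1/\zeta))$ evaluations. This adds at most $4\zeta$ to $\delta$.

Pure privacy can be retained by a standard device. Round the output to a finite grid $\Gamma$, and with a small probability $\beta$ replace it by a uniform grid point. Every grid point then has probability at least $\beta/|\Gamma|$. If $\zeta\le\ep\beta/(4|\Gamma|)$, the sampling error changes each probability by a factor within $1\pm\ep/4$, so the implementation is $2\ep$-differentially private. The cost is polynomial in $\log(|\Gamma|/(\ep\beta))$, so the effect of these steps on the loss can be made negligible.

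\section{Generalization performance}

\subsection{Envelope perturbation}

\begin{theorem}\label{thm:gen}
For every distribution $P$ and every $f_0\in\C$, the output of Algorithm~\ref{alg} satisfies
\[
\E\,L(\fpriv)\le L(f_0)+\frac{2R}{\sqrt n}+\frac{\Lambda R^2}{2}+\sigma+\frac{R\sqrt d}{\sigma K}.
\]
\end{theorem}

\begin{proof}
Let $\bar f=f(\fpriv)\in\C$. Since $\norm x\le1$ and $\ell$ is Lipschitz, Lemma~\ref{lem:noise} gives $\E L(\fpriv)\le\E L(\bar f)+\sigma$. By symmetrization, contraction and Lemma~\ref{lem:rad}, the expected supremum over $\C$ of the true loss minus the empirical loss is at most $2R/\sqrt n$. Hence $\E L(\bar f)\le\E J(\bar f,\D)+2R/\sqrt n$. Lemma~\ref{lem:wills} gives $\E J(\bar f,\D)\le\E J(f_0,\D)+R\sqrt d/(\sigma K)$. Finally, $\E J(f_0,\D)\le L(f_0)+\Lambda R^2/2$.
\end{proof}

The first of the three lemmas is known \cite{KST}.

\begin{lemma}\label{lem:rad}
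If $x_j\in\X$ and the $\xi_j$ are independent with mean zero, then $\E\sup_{f\in\C}\sum_j\xi_jf^Tx_j\le R(\sum_j\E\xi_j^2)^{1/2}$.
\end{lemma}

\begin{proof}
By the duality of strong convexity and smoothness, the conjugate of $N$ satisfies $N^*(S+tx)\le N^*(S)+t\,\nabla N^*(S)^Tx+t^2/2$ for $x\in\X$. Also $N^*(0)=0$. So $\E N^*(\eta\sum_j\xi_jx_j)\le\eta^2\sum_j\E\xi_j^2/2$. By Fenchel's inequality, the expected supremum is at most $R^2/(2\eta)+\eta\sum_j\E\xi_j^2/2$. Optimize over $\eta>0$.
\end{proof}

In the next two lemmas $\D$ is fixed, $h$ is the output of Algorithm~\ref{alg}, and $Z=\int e^{-M}$.

\begin{lemma}\label{lem:noise}
For every $x\in\R^d$, we have $\E\,(x^T(h-f(h)))^2\le\sigma^2\norm x^2$.
\end{lemma}

\begin{proof}
Using $f(h)$ as a candidate in the definition of $M(h-\sigma^2v)$ gives
\[
M(h-\sigma^2v)\le M(h)-v^T(h-f(h))+\sigma^2\norm v^2/2 .
\]
Since $\int e^{-M(h-\sigma^2v)}dh=Z$, we obtain $\E\,e^{v^T(h-f(h))}\le e^{\sigma^2\norm v^2/2}$. Average this over $v=\pm tx$, use $\cosh u\ge1+u^2/2$, and let $t\to0$.
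\end{proof}

\begin{lemma}\label{lem:wills}
With $J^*=\min_\C J$, we have $\E\,J(f(h))\le J^*+R\sqrt d/(\sigma K)$.
\end{lemma}

\begin{proof}
Using a minimizer of $J$ as a candidate in \eqref{eq:env} shows that $Z\ge e^{-KJ^*}(2\pi\sigma^2)^{d/2}$. With $g\sim\mathcal N(0,I)$, it follows that
\begin{align*}
\E\,e^{K(J(f(h))-J^*)}&=\frac{e^{-KJ^*}}{Z}\int e^{-\norm{h-f(h)}^2/2\sigma^2}dh
\le(2\pi\sigma^2)^{-d/2}\int e^{-\mathrm{dist}(h,\C)^2/2\sigma^2}dh\\
&=\E\exp\sup_{t\in\C/\sigma}\big(t^Tg-\norm t^2/2\big).
\end{align*}
The last expression is the Wills functional. The inequality of Tsirelson, McMullen and Vitale \cite{Vitale} states that $\E\exp\sup_{t\in T}(t^Tg-\norm t^2/2)\le\exp(\E\sup_{t\in T}t^Tg)$ for every bounded set $T$. By \eqref{eq:john}, $g$ has the law of $\sum_j\sqrt{a_j}\,g_ju_j$ with independent standard normals $g_j$. So Lemma~\ref{lem:rad} gives $\E\sup_{f\in\C}f^Tg\le R\sqrt d$. Jensen's inequality completes the proof.
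\end{proof}

\subsection{Applications}

\begin{corollary}\label{cor:upper}
Algorithm~\ref{alg} achieves $\E L(\fpriv)\le\min_\C L+\eg$ in each of the following cases.
\begin{enumerate}
\item With $\ep$-differential privacy, if
\[
n\ge C\max\Big(\frac{R^2}{\eg^2},\ \frac{BR\sqrt d}{\eg^2\,\ep}\Big).
\]
\item With $(\ep,\delta)$-differential privacy, if $\ell$ is convex and
\[
n\ge C\max\Big(\frac{R^2}{\eg^2},\ \frac{R^{3/2}d^{1/4}\sqrt{\log(1/\delta)}}{\eg^{3/2}\,\ep}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part take $\Lambda=0$, $K=n\ep/(2B)$ and $\sigma^2=R\sqrt d/K$. The excess loss is at most $2R/\sqrt n+2\sigma$. For the second take $\rho=\ep^2/(9\log(1/\delta))$, $\sigma=R(\sqrt d/(\rho n^2))^{1/3}$, $\Lambda=2\sigma/R^2$ and $K=\rho n^2\Lambda/2$. The excess loss is at most $2R/\sqrt n+3\sigma$.
\end{proof}

Both parts apply to logistic regression, and to support vector machines with the exact hinge loss $(1-yf^Tx)_+$. The first part also applies to the ramp loss $\min\{1,(1-yf^Tx)_+\}$, which has $B=1$ and lies between the classification error and the hinge loss. So if some $f_0\in\C$ has hinge loss at most $0.01$, then $O(R^2+R\sqrt d/\ep)$ samples give expected classification error at most $0.02$ under pure privacy. This is the last row of Table~\ref{tab}.

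\section{Lower bounds}

The bounds in this section allow any running time and any output classifier $\X\to\{-1,+1\}$.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $C\log^6d\le R^2\le d$. There are a finite set $\X\subset\R^d$ and a regularizer $N$ for $\X$ with the following property. Suppose that an algorithm using $n$ samples is either
\begin{enumerate}
\item $\ep$-differentially private, with $n\le cR\sqrt d/(\ep\log^3d)$, or
\item $(\ep,\delta)$-differentially private, with $n\le cR^{3/2}d^{1/4}/(\ep\log^5d)$ and $\delta\le c/(n\sqrt{\log d})$.
\end{enumerate}
Then there is a distribution on which some $f_0\in\C$ has hinge loss at most $0.01$, while the algorithm has expected classification error at least $1/3$.
\end{theorem}

\begin{corollary}\label{cor:lower}
Let $r=R/\eg$ satisfy $C\log^3d\le r\le\sqrt d$. For some data space, regularizer and convex loss, expected excess loss $\eg$ requires $n\ge c\,r\sqrt d/(\ep\log^3d)$ under pure privacy. It requires $n\ge c\,r^{3/2}d^{1/4}/(\ep\log^5d)$ under approximate privacy with $\delta\le c/(n\sqrt{\log d})$.
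\end{corollary}

\begin{proof}
Put $\alpha=4\eg$ and apply Theorem~\ref{thm:lower} with $R/\alpha$ in place of $R$. Use the regularizer $\alpha^2N(f/\alpha)$ and the loss $(\alpha-yf^Tx)_+$. The predictor $\alpha f_0$ has loss at most $0.01\alpha$, while the algorithm has expected loss at least $\alpha/3$.
\end{proof}

\subsection{The hard distributions}

We first describe one block of the construction. Let $m$ exceed a large absolute constant, and let $D=10^8m^2$. Split the coordinates of $\R^D$ into $m$ groups of equal size, and set
\[
\X_0=\Big\{\frac1m\sum_{i=1}^mb_ie_{j_i}\ :\ b_i\in\{-1,1\},\ j_i\text{ in group }i\Big\}.
\]
Let $\gamma$ be the standard Gaussian measure on $\R^{10m}$, and put $p=75\log D$ and $\tau^2=1/(100p)$. Let $Y(\theta)\in\R^D$, for $\theta\in\R^{10m}$, have independent coordinates. Each is a continuous centered Gaussian process with covariance
\[
\kappa(\theta,\theta')=\exp\big(-p\norm{\theta-\theta'}^2/(10m)\big).
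\]
The codeword of $\theta$ is $\chi(\theta)=\mathrm{sign}\,Y(\theta)\in\{-1,1\}^D$. Let $Q_\theta$ be the law of $\frac1m\sum_i\chi_{j_i}(\theta)e_{j_i}$, where the $j_i$ are independent and uniform in their groups. To draw a labeled example from $P_\theta$, take
\[
\xi\sim\gamma,\qquad\theta'=\sqrt{1-\tau^2}\,\theta+\tau\xi,\qquad u\sim Q_{\theta'},\qquad y\text{ uniform in }\{-1,1\},\qquad x=yu .
\]
Note that $\theta'\sim\gamma$ when $\theta\sim\gamma$.

Three lemmas describe these distributions. The first says that they are easy to learn without privacy. The second says that any fixed classifier is good for an exponentially small set of $\theta$. The third says that a private algorithm cannot single out so small a set.

\begin{lemma}\label{lem:easy}
With probability at least $0.8$ over $Y$, there are a regularizer $N_0$ for $\X_0$ and vectors $w_\theta$ with $N_0(w_\theta)\le C\log^6D$, such that the hinge loss of $w_\theta$ under $P_\theta$, averaged over $\theta\sim\gamma$, is at most $10^{-4}$.
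\end{lemma}

\begin{lemma}\label{lem:few}
With probability at least $0.9$ over $Y$, the following holds for every $h:\X_0\to\{-1,1\}$. The set $\B_h$ of those $\theta$ for which $h$ has error below $0.425$ under $P_\theta$ satisfies $\gamma(\B_h)\le20e^{-m}$.
\end{lemma}

\begin{lemma}\label{lem:priv}
Fix $Y$ as in Lemma~\ref{lem:few}, and let $\theta\sim\gamma$. Draw $n$ independent examples, each from $P_\theta$ with probability $1/k$ and otherwise from a distribution that does not depend on $\theta$. If $\hat h$ is computed from them with $(\ep,\delta)$-differential privacy, then
\[
\prob(\theta\in\B_{\hat h})\le20e^{-m/2}+\frac{Cn}{k\tau}\Big(\frac{\ep}{\sqrt m}+\delta\Big).
\]
If $\delta=0$, then also $\prob(\theta\in\B_{\hat h})\le20\exp(2n\ep/k-m)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lfloor R^2/(C_1\log^6d)\rfloor\ge1$ and $m=\lfloor10^{-4}\sqrt{d/k}\rfloor$, where $C_1$ is a large constant. Then $m$ is large and $kD\le d$. Fix a $Y$ for which Lemmas~\ref{lem:easy} and~\ref{lem:few} both hold. Let $\X$ consist of $k$ copies of $\X_0$ on disjoint blocks of coordinates, together with the unit vectors of the unused coordinates. Let $N$ be the sum of $N_0$ over the blocks, plus $f_j^2/2$ for each unused coordinate. The norm $\norm\cdot_\X$ is the maximum of the norms of these parts, so $N$ is a regularizer for $\X$.

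Draw $\theta_1,\dots,\theta_k$ independently from $\gamma$. Let $P$ choose a uniform block $i$ and draw from $P_{\theta_i}$ in that block. The predictor $f_0=(w_{\theta_1},\dots,w_{\theta_k},0)$ lies in $\C$ if $C_1$ is large. By Markov's inequality, its hinge loss is at most $0.01$ with probability at least $0.99$.

We have $km\ge cR\sqrt d/\log^3d$, $k\tau\sqrt m\ge cR^{3/2}d^{1/4}/\log^5d$ and $k\tau\ge c/\sqrt{\log d}$. Condition on the $\theta_j$ with $j\ne i$, and apply Lemma~\ref{lem:priv} to the restriction $\hat h$ of the output to block $i$. Under either hypothesis of the theorem, $\prob(\theta_i\in\B_{\hat h})\le0.1$. The error averaged over all the $\theta_i$ is thus at least $0.9\cdot0.425>0.38$. After discarding an event of probability at most $0.01$, some choice of the $\theta_i$ has both required properties.
\end{proof}

\subsection{Each classifier is good for few parameters}

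\begin{proof}[Proof of Lemma~\ref{lem:few}]
Call $\theta$ and $\theta'$ \emph{far} if $\norm{\theta-\theta'}^2>2m/5$. In that case $\kappa(\theta,\theta')\le D^{-3}$. A ball of squared radius $2m/5$ has volume at most $(2\pi e/25)^{5m}$, so its $\gamma$-measure is at most $(e/25)^{5m}\le e^{-10m}$.

For an integer $z\in[20,2m]$, call a far pair a \emph{$z$-edge} if $\chi(\theta)^T\chi(\theta')\ge z\sqrt D$. Put $q=\lceil m/z\rceil$, so that $m\le qz\le2m$. Let $t_z$ be the $\gamma^{2q}$-measure of the pairwise far tuples $(\theta_1,\dots,\theta_q,\theta_1',\dots,\theta_q')$ in which every $(\theta_i,\theta_j')$ is a $z$-edge.

\emph{Such tuples are rare.} Fix a pairwise far tuple. Its covariance matrix is within $\eta=2qD^{-3}$ of the identity in operator norm. Comparing its Gaussian density with that of $\mathcal N(0,(1+\eta)I)$ shows that the law of the $2qD$ signs is at most $(\frac{1+\eta}{1-\eta})^{qD}\le2$ times the uniform law. If $V,V'$ are independent sums of $q$ uniform signs and $0<aq\le1/2$, then
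\[
\E\,e^{aVV'}\le(1-a^2q^2)^{-1/2}\le e^{2a^2q^2/3}.
\]
When all $q^2$ edges are present, $(\sum_i\chi(\theta_i))^T(\sum_j\chi(\theta_j'))\ge q^2z\sqrt D$. A Chernoff bound with $a=z/\sqrt D$ gives $\E\,t_z\le2e^{-q^2z^2/3}$. By Markov's inequality and a union bound, with probability at least $0.9$,
\begin{equation}\label{eq:tz}
t_z<e^{-4zq^2}\qquad\text{for all integers }z\in[20,2m].
\end{equation}
We fix such a $Y$.

\emph{Large sets contain few edges.} Let $\gamma(A)\ge e^{-m}$, and let $\nu$ be $\gamma$ conditioned on $A$. We claim that the $z$-edges have $\nu^2$-measure less than $2e^{-z}$. The proof is a K\H{o}v\'ari--S\'os--Tur\'an count. In a set of $\nu$-measure $\beta$, the pairwise far $q$-tuples have $\nu^q$-measure at least $\varphi(\beta)=(\beta-qe^{-9m})_+^q$. The function $\varphi$ is convex and nondecreasing, and $\varphi(\beta)\ge(\beta/2)^q$ for $\beta\ge e^{-2m}$.

Suppose the claim fails. Apply Jensen's inequality to the neighborhoods of a point $\theta\sim\nu$. It shows that the configurations formed by a point and $q$ pairwise far neighbors have measure at least $\varphi(2e^{-z})\ge e^{-zq}$. Apply it again to the common neighborhoods of pairwise far $q$-tuples. The tuples counted by $t_z$ then have $\nu^{2q}$-measure at least $\varphi(e^{-zq})\ge2^{-q}e^{-zq^2}$. So $t_z\ge e^{-2qm}2^{-q}e^{-zq^2}\ge e^{-4zq^2}$, which contradicts \eqref{eq:tz}.

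\emph{Large sets give nearly uniform examples.} The density of $Q_\theta$ with respect to the uniform law on $\X_0$ is $\prod_i(1+b_i\chi_{j_i}(\theta))$. So the density of the mixture $Q_A=\E_\nu Q_\theta$ has second moment
\[
\E_{\nu^2}\prod_{i=1}^m\Big(1+\frac mD\sum_{j\text{ in group }i}\chi_j(\theta)\chi_j(\theta')\Big)\le\E_{\nu^2}\exp\Big(10^{-4}\,\frac{\chi(\theta)^T\chi(\theta')}{\sqrt D}\Big).
\]
The integrand on the right never exceeds $e^m$. By the claim, the expectation is at most
\[
e^{0.002}+\sum_{z\ge20}2e^{-z}e^{10^{-4}(z+1)}+e^m\big(2e^{-2m}+e^{-9m}\big)\le1.01 .
\]
Given $h$, let $g(u)=(h(u)-h(-u))/2$. Then $|g|\le1$, and $g$ has mean zero under the uniform law. Cauchy--Schwarz gives $\E_{Q_A}g\le0.1$. Hence the set $A_h=\{\theta':\E_{Q_{\theta'}}g>0.1\}$ has $\gamma(A_h)<e^{-m}$. By Markov's inequality, $\prob(\theta'\in A_h\mid\theta)\le0.05$ outside a set of $\theta$ of measure at most $20e^{-m}$. For these $\theta$ we have $\E\,yh(x)=\E\,g(u)\le0.15$, so the error of $h$ is at least $0.425$.
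\end{proof}

\subsection{Private algorithms do not locate the parameter}

\begin{proof}[Proof of Lemma~\ref{lem:priv}]
There are finitely many classifiers on $\X_0$. Let $\pi_h(\theta)=\prob(\hat h=h\mid\theta)$, which is a smooth function, and let $\bar\pi_h=\int\pi_h\,d\gamma$. We must bound $\sum_h\int_{\B_h}\pi_h\,d\gamma$.

Suppose that $\delta=0$. Changing $\theta$ in the law of one example affects that example with probability at most $1/k$. It therefore multiplies the probability of any output by at most $1+(e^{\ep}-1)/k\le e^{2\ep/k}$. So $\pi_h(\theta)\le e^{2n\ep/k}\bar\pi_h$, and the second bound follows.

For the first bound, fix $\theta$. Let $I_i$ indicate that example $i$ comes from $P_\theta$, and let $\xi_i$ be its noise vector. Differentiating the Gaussian density of $\theta_i'$ gives
\[
\nabla\pi_h(\theta)=\frac{\sqrt{1-\tau^2}}{\tau}\sum_i\E\big[I_i\,\xi_i\,1(\hat h=h)\big].
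\]
Let $v_h$ be a unit vector in the direction of $\nabla\pi_h(\theta)$. Let $\hat h'$ be the output when example $i$ is replaced by a fixed example. It is independent of $\xi_i$, so $v_{\hat h'}^T\xi_i$ is standard normal. Condition on the data and on $\xi_i$, and apply differential privacy to the positive and negative parts of $v_h^T\xi_i$, which are at most $\norm{\xi_i}$. This yields
\[
\E\big[v_{\hat h}^T\xi_i\mid I_i=1\big]\le\frac{e^{\ep}-e^{-\ep}}{\sqrt{2\pi}}+2\delta\,\E\norm{\xi_i}\le\ep+2\delta\sqrt{10m}.
\]
Consequently,
\begin{equation}\label{eq:grad}
\sum_h\norm{\nabla\pi_h(\theta)}\le\frac n{k\tau}\big(\ep+2\delta\sqrt{10m}\big).
\end{equation}

By Gaussian isoperimetry, a set of measure $a\le1/2$ has Gaussian perimeter at least $c\,a\sqrt{\log(1/a)}$. For $t\ge e^{m/2}\bar\pi_h$, the set $\{\pi_h>t\}$ has measure at most $e^{-m/2}$. The coarea formula therefore gives
\[
\int\big(\pi_h-e^{m/2}\bar\pi_h\big)_+\,d\gamma=\int_{e^{m/2}\bar\pi_h}^\infty\gamma(\pi_h>t)\,dt\le\frac C{\sqrt m}\int\norm{\nabla\pi_h}\,d\gamma .
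\]
Thus $\int_{\B_h}\pi_h\,d\gamma\le20e^{-m/2}\bar\pi_h+Cm^{-1/2}\int\norm{\nabla\pi_h}\,d\gamma$. Sum over $h$ and use \eqref{eq:grad}.
\end{proof}

\subsection{Construction of the regularizer}

Let $s_1,s_2,\dots$ be independent uniform signs. A \emph{strategy} in a set $\mathcal U$ is a sequence $u_t\in\mathcal U$ in which $u_t$ is a function of $s_1,\dots,s_{t-1}$. For finite sets $\mathcal U$ and $\mathcal W$, define
\[
A(\mathcal U,\mathcal W)=\sup_{T\ge1}\ \sup_{\text{strategies}}\ \frac1{\sqrt T}\,\E\max_{w\in\mathcal W}\Big|\sum_{t=1}^Ts_t\,u_t^Tw\Big| .
\]
Lemma~\ref{lem:mart} below bounds this quantity for a random code, and Lemma~\ref{lem:reg} converts the bound into a regularizer.

\begin{proof}[Proof of Lemma~\ref{lem:easy}]
Let $\Theta$ be a net of mesh $\tau\sqrt{10m}$ in the ball of radius $2\sqrt{10m}$, with $|\Theta|\le(5/\tau)^{10m}$. Let $\bar\theta\in\Theta$ be nearest to $\sqrt{1-\tau^2}\,\theta$, and set $w_\theta=2Y(\bar\theta)$.

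On $\Theta$ we can write $Y(\bar\theta)=Gv_{\bar\theta}$, where the $v_{\bar\theta}$ are unit vectors with Gram matrix $\kappa$ and $G$ is a standard Gaussian matrix. Apply Lemma~\ref{lem:mart} with $\mathcal U=\sqrt m\,\X_0$ and $\mu=Cm\log D$. By Markov's inequality, $A(\X_0,\{w_\theta\})\le C\log^3D$ with probability at least $0.9$. Lemma~\ref{lem:reg} then provides $N_0$.

Next fix $\theta$, $\xi$ and the indices $j_i$, and regard $Y$ as random. The margin is
\[
y\,w_\theta^Tx=\frac2m\sum_iY_{j_i}(\bar\theta)\,\mathrm{sign}\,Y_{j_i}(\theta').
\]
It has mean $2\sqrt{2/\pi}\,\kappa(\bar\theta,\theta')$ and variance at most $4/m$. If $\norm\theta$ and $\norm\xi$ are at most $2\sqrt{10m}$, then $\norm{\theta'-\bar\theta}\le3\tau\sqrt{10m}$ and $\kappa(\bar\theta,\theta')\ge e^{-0.09}$. The mean then exceeds $1$, so the expected hinge loss is at most $2/\sqrt m$. The remaining case has probability at most $2e^{-m}$ and expected hinge loss at most $3$. For large $m$, Markov's inequality shows that the average hinge loss is at most $10^{-4}$ with probability at least $0.9$ over $Y$.
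\end{proof}

\begin{lemma}\label{lem:mart}
Let $D\ge2$ and $\mu\ge1$. Let $\mathcal U\subset\R^D$ and $\mathcal V\subset\R^{D'}$ be subsets of the unit balls with $|\mathcal U|+1\le e^\mu$ and $2|\mathcal V|\le e^\mu$. If $G$ is a $D\times D'$ standard Gaussian matrix, then
\[
\E\,A(\mathcal U,G\mathcal V)\le C\sqrt\mu\,\log^{5/2}D .
\]
\end{lemma}

The difficulty is that the strategy is chosen with knowledge of $G$. We split its steps according to how heavily each direction is used. The heavily used directions are spanned by few elements of $\mathcal U$, so their choice carries little information about $G$.

\begin{proof}
We use two standard facts. First, if $\alpha_t(v)$ is predictable for each $v\in\mathcal V$, then
\begin{equation}\label{eq:max}
\E\max_v\Big|\sum_ts_t\alpha_t(v)\Big|\le\Big(2\mu\,\E\max_v\sum_t\alpha_t(v)^2\Big)^{1/2}.
\end{equation}
Indeed, each of the $2|\mathcal V|$ variables $\exp(\pm\eta\sum_ts_t\alpha_t-\eta^2\sum_t\alpha_t^2/2)$ has mean at most one, so Jensen's inequality and a choice of $\eta$ give \eqref{eq:max}. Second, a standard Gaussian matrix $G'$ with $q$ rows satisfies $\E\max_v\norm{G'v}^2\le C(q+\mu)$. Since $A(\mathcal U,G\mathcal V)\le\max_v\norm{Gv}$, we may assume that $D\ge\mu$.

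For each $G$, choose a horizon $T$ and a strategy that attain at least half of the supremum. There are countably many candidates, so the choice can be made measurable. Put $x_t=u_t/\sqrt T$, so that $\sum_t\norm{x_t}^2\le1$. Let $\omega_1,\omega_2,\dots$ be independent and uniform in $[0,1]$. From now on, \emph{predictable} at time $t$ means determined by $G$, the $\omega_i$ and $s_1,\dots,s_{t-1}$.

\emph{Step 1: sampling subspaces.} Let $H=\lceil\log_2D\rceil+1$. For $l=1,\dots,H$, put $\beta_l=2^lH$, and select time $t$ at level $l$ if $\omega_t\le2\beta_l/T$. Let $E_{l,t}$ be the span of the $u_i$ selected at level $l$ with $i\le t$, and let $E_{0,t}=\{0\}$. These spaces increase with $l$ and with $t$. We claim that, given $G$ and the signs, the following hold for all $l$ and $t$ with probability at least $1-2H/D$:
\begin{itemize}
\item[(a)] $\sum_{i\le t}(z^Tx_i)^2\le2^{1-l}\norm z^2$ for all $z\perp E_{l,t}$;
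\item[(b)] at most $q_l=12\beta_l$ times up to $t$ are selected at level $l$.
\end{itemize}
At each level, (b) fails with probability at most $1/D$, by a Chernoff bound. For (a), let $S_t$ be the compression of $\sum_{i\le t}x_ix_i^T$ to $E_{l,t}^\perp$. Let $W_t=\mathrm{tr}\,e^{\beta_lS_t}$, with the trace taken over that subspace, so that $W_0=D$. Let $u$ be the projection of $u_t$ on $E_{l,t-1}^\perp$, and let $\Delta=u^Te^{\beta_lS_{t-1}}u$.

If $t$ is selected, then $S_t$ is the compression of $S_{t-1}$ to $u^\perp$. Applying $e^{z^TSz}\le z^Te^Sz$ to an orthonormal eigenbasis of $S_t$ gives $W_t\le W_{t-1}-\Delta$. If $t$ is not selected, then $2\beta_l<T$, and the Golden--Thompson inequality gives $W_t\le W_{t-1}+(2\beta_l/T)\Delta$. So $W_t$ is a nonnegative supermartingale in the $\omega_t$. It stays below $D^2$ with probability at least $1-1/D$, and this implies (a).

Let $t^*\le T$ be the last time through which (a) and (b) hold at every level. The event $\{t\le t^*\}$ is predictable. The event $t^*<T$ contributes at most $(2H/D)\,\E\max_v\norm{Gv}\le C$ to the expectation that we are bounding. So it suffices to bound the sum over $t\le t^*$, and all sums below are over this range.

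\emph{Step 2: decomposing the steps.} Let $r_{l,t}$ be the projection of $x_t$ on $E_{l,t}^\perp$. We claim that
\begin{equation}\label{eq:res}
\sum_tr_{l,t}r_{l,t}^T\preceq2^{1-l}H^2I .
\end{equation}
This is clear for $l=0$. For $l\ge1$ we use the Rademacher--Menshov argument. Take an orthonormal basis in which every $E_{l,t}$ is spanned by an initial segment. For a dyadic interval $\mathcal I$ of indices, let $z_{\mathcal I}$ be the corresponding part of a vector $z$. The indices of $E_{l,t}^\perp$ split into at most $H$ dyadic intervals, so
\[
(z^Tr_{l,t})^2\le H\sum_{\mathcal I:\ z_{\mathcal I}\perp E_{l,t}}(z_{\mathcal I}^Tx_t)^2 .
\]
The times at which a given $\mathcal I$ appears form an initial segment. By (a), its terms sum to at most $2^{1-l}\norm{z_{\mathcal I}}^2$. Each index lies in at most $H$ dyadic intervals, and \eqref{eq:res} follows.

Now write $x_t=r_{H,t}+\sum_{l=1}^Hy_{l,t}$, where $y_{l,t}=r_{l-1,t}-r_{l,t}$. Because the spaces are nested, $y_{l,t}\in E_{l,t}$ and $\norm{y_{l,t}}\le\norm{x_t}$. By \eqref{eq:res},
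\[
\sum_ty_{l,t}y_{l,t}^T\preceq\lambda_lI,\qquad\lambda_l=12\cdot2^{-l}H^2,\qquad\lambda_lq_l=144H^3 .
\]
Also $\sum_t(r_{H,t}^TGv)^2\le H^2\norm{Gv}^2/D$. By \eqref{eq:max}, the terms $r_{H,t}$ contribute at most $CH\sqrt\mu$.

\emph{Step 3: transport to a Gaussian matrix.} Fix $l$ and drop it from the notation. Let $z_1,z_2,\dots$ be the Gram--Schmidt basis of the vectors selected up to time $t^*$, in order of selection. Let $\Phi$ be the $q\times D'$ matrix with rows $z_i^TG$, completed by independent standard Gaussian rows. There are at most $(|\mathcal U|+1)^q\le e^{\mu q}$ possible lists of selected vectors. The matrix built from any fixed list is standard Gaussian. Hence the law of $\Phi$, taken over all the randomness, has density at most $e^{\mu q}$ with respect to the standard Gaussian law. Its relative entropy is thus at most $\mu q$.

We use Talagrand's transport inequality \cite{Talagrand} in its triangular form. Given a random vector with a density, map each coordinate to a standard normal by the monotone rearrangement of its conditional law given the earlier coordinates. The resulting vector is standard Gaussian, and its mean squared distance from the original is at most twice the relative entropy. (This is the one-dimensional inequality combined with the chain rule.) Ordering the entries of $\Phi$ row by row, we obtain
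\[
\Phi=G'+\Xi,\qquad G'\text{ standard Gaussian},\qquad\E\norm\Xi_F^2\le2\mu q,
\]
where row $i$ of $G'$ and row $i$ of $\Xi$ are functions of the first $i$ rows of $\Phi$.

Let $a_t\in\R^q$ hold the coordinates of $y_t$ in the basis $z_i$. Then $y_t^TG=a_t^TG'+a_t^T\Xi$, and $\sum_ta_ta_t^T\preceq\lambda I$. The vector $a_t$ is supported on rows that have been selected by time $t$. Therefore both $a_t^TG'$ and $a_t^T\Xi$ are predictable. We do not need $G'$ to be independent of the $a_t$.

\emph{Step 4: bounding the two parts.} Martingale increments are orthogonal, so
\[
\E\max_v\Big|\sum_ts_ta_t^T\Xi v\Big|\le\Big(\E\sum_t\norm{\Xi^Ta_t}^2\Big)^{1/2}\le(2\mu\lambda q)^{1/2}.
\]
If $q>\mu$, then \eqref{eq:max} and $\sum_t(a_t^TG'v)^2\le\lambda\norm{G'v}^2$ give
\[
\E\max_v\Big|\sum_ts_ta_t^TG'v\Big|\le C(\mu\lambda q)^{1/2}.
\]
If $q\le\mu$, then Cauchy--Schwarz and $\E\norm{\sum_ts_ta_t}^2\le1$ bound the same quantity by $C\sqrt\mu$. Each of the $H$ levels therefore contributes at most $C\sqrt{\mu H^3}$.
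\end{proof}

The last lemma is a version of a classical construction \cite{Pisier,SST}. We prove it in the form that we need.

\begin{lemma}\label{lem:reg}
If $A(\X_0,\mathcal W)\le A$, then there is a regularizer $N_0$ for $\X_0$ with $N_0\le9A^2/2$ on $\mathcal W$.
\end{lemma}

\begin{proof}
Write $|S|_{\mathcal W}=\max_{w\in\mathcal W}|w^TS|$, and let $S_T=\sum_{t\le T}s_tu_t$ for a strategy in $\X_0$. Let $T\ge1$ be a bounded stopping time, and cut time into periods of length $b=\lceil\E T\rceil$. On average at most two periods are begun. By Jensen's inequality, the stopped sum over a period that is begun has conditional expected size at most $A\sqrt b$. So $\E|S_T|_{\mathcal W}\le2A\sqrt b\le3A\sqrt{\E T}$. For $\eta>0$, define
\[
\Psi_\eta(S)=\sup\ \E\big[\,|S+\eta S_T|_{\mathcal W}-\eta^2T/2\,\big],
\]
where the supremum is over strategies and bounded stopping times $T\ge0$. These functions are convex, even and uniformly Lipschitz, and $|S|_{\mathcal W}\le\Psi_\eta(S)\le|S|_{\mathcal W}+9A^2/2$. Taking a first step $x\in\X_0$ shows that
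\[
\tfrac12\Psi_\eta(S+\eta x)+\tfrac12\Psi_\eta(S-\eta x)\le\Psi_\eta(S)+\eta^2/2 .
\]
Let $\Psi$ be a locally uniform limit along a sequence $\eta\to0$. Then $t\mapsto\Psi(S+tx)-t^2/2$ is concave for all $S$ and all $x\in\X_0$.

Set $N_0=\Psi^*+\Psi(0)$. Then $N_0$ is lower semicontinuous and nonnegative. We have $N_0(0)=0$ because $\Psi$ is minimized at $0$, and $N_0\le9A^2/2$ on $\mathcal W$ because $\Psi\ge|\cdot|_{\mathcal W}$. Test $\Psi^*(f)$ at $S+(1-\alpha)tx$ and $\Psi^*(f')$ at $S-\alpha tx$. The concavity above gives
\[
\alpha\Psi^*(f)+(1-\alpha)\Psi^*(f')\ge(\alpha f+(1-\alpha)f')^TS-\Psi(S)+\alpha(1-\alpha)\big(t(f-f')^Tx-t^2/2\big).
\]
Taking the supremum over $S$, $t$ and $x$ proves strong convexity.
\end{proof}

\section{Discussions and Conclusions}

We have determined how the sample requirement of private linear prediction grows with the dimension when all that is known about the regularizer is that it is strongly convex. The growth is $\sqrt d$ under pure privacy and $d^{1/4}$ under approximate privacy, up to logarithmic factors. Under approximate privacy, Corollaries~\ref{cor:upper} and~\ref{cor:lower} also agree in $R$, $\eg$ and $\ep$ for $C\log^3d\le R/\eg\le\sqrt d$. Beyond this range the bound of \cite{GLLST} is the smaller one.

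Some questions remain. Under pure privacy, our bounds on the sample requirement for excess loss differ by a factor of $R/\eg$. The matching bound for classification uses a nonconvex loss, and we do not know how to attain it efficiently. Our efficiency claim also assumes that the coordinates \eqref{eq:john} are given. They are a multiple of the standard coordinates for $\ell_p$ and Schatten balls, but they may be hard to find for a general data space.

Finally, the regularizer in Theorem~\ref{thm:lower} is random and is built for the purpose, whereas the Euclidean regularizer pays nothing for the dimension. It would be useful to have a geometric quantity that locates a given regularizer between these two extremes.

\end{document}
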